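\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Memory and Adaptivity Barriers in Submatrix Localization with a Growing Number of Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Xu divided the parameter space of submatrix localization into an impossible, a hard, an easy and a simple regime. Two of their three boundaries mark the failure of particular algorithms. We prove, with no complexity assumption, that both are phase transitions for all algorithms that receive the matrix as a sum of updates: one in memory, the other in adaptivity.

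Let an $n\times n$ Gaussian matrix contain $n/K$ disjoint blocks of size about $K\times K$ and mean $\mu$. If $K^2\mu^2\ge(1+\kappa)n$, all blocks can be located with $\tO(n)$ bits of memory in $O(\log n)$ passes. If $K^2\mu^2\le(1-\kappa)n$, memory times passes must be $n^2/(K^2\mu^4)$ up to logarithmic factors, whatever the running time, and this bound is attained. The memory requirement thus jumps from $n$ to $K^2$ exactly at the spectral threshold. For a single block the jump occurs at $K^2\mu^2=n/e$.

Above the threshold, $P$ rounds of $\tO(n)$ linear measurements find a block if and only if $\mu^2(K^2\mu^2/n)^{P-1}\gtrsim1$, again up to logarithmic factors. The case $P=2$ is the simple regime, and the easy regime splits into an infinite hierarchy.
\end{abstract}

\section{Introduction}

In submatrix localization we observe an $n\times n$ matrix $A$ of independent Gaussian entries with unit variance. The mean is $\mu$ on $r$ hidden blocks of size about $K\times K$, which share no rows or columns, and zero elsewhere. Chen and Xu~\cite{CX} studied this problem with $r$ growing. They compared exhaustive search, a convex relaxation, and a procedure that thresholds correlations between rows, and they showed that each succeeds in a strictly smaller region than the one before. They conjectured that the limit of the convex relaxation binds all efficient algorithms, and they asked for a finer spectrum of tradeoffs.

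This leaves a basic question: do the regimes belong to the problem, or to the three algorithms? For running time, an unconditional answer is out of reach. We answer it for two other resources.
\begin{itemize}
\item \textbf{Memory.} The matrix arrives as a stream of additive updates (the turnstile model). The algorithm keeps $S$ bits and makes $P$ passes.
\item \textbf{Adaptivity.} The algorithm works in $P$ rounds. In each round it obtains $\tO(n)$ linear measurements of $A$, for example a few matrix-vector products, chosen in the light of the earlier rounds.
\end{itemize}
The computation is otherwise unrestricted. Both are special cases of one communication model (Definition~\ref{def:protocol}), in which our lower bounds are proved.

\subsection{The Four Regimes}

Take $rK=n$, and write $\gamma:=K^2\mu^2/n$ for the spectral signal-to-noise ratio. In this overview $\lesssim$ and $\gtrsim$ hide logarithmic factors.
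\begin{itemize}
\item \textbf{The Impossible Regime: $\mu^2\lesssim1/K$.} No estimator recovers the blocks~\cite{CX}.
\item \textbf{The Hard Regime: $\mu^2\gtrsim1/K$ and $\gamma<1$.} The optimal product of memory and passes is $n^2/(K^2\mu^4)$. It falls continuously from $n^2$ at the information limit to $K^2$ at $\gamma=1$. Exhaustive search on a subsample is optimal.
\item \textbf{The Easy Regime: $\gamma>1$ and $\mu^2\lesssim\sqrt n/K$.} Memory $\tO(n)$ suffices. The number of rounds needed is the least $P$ with $\mu^2\gamma^{P-1}\gtrsim1$, and every value $P\ge3$ occurs.
\item \textbf{The Simple Regime: $\mu^2\gtrsim\sqrt n/K$.} This is exactly the region where two rounds suffice.
\end{itemize}
Figure~\ref{fig} shows the resulting diagram.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=4.4,font=\small]
\fill[black!15](0,0)--(1,1)--(1,0)--cycle;
\fill[red!25](0,0)--(0,.5)--(1,1)--cycle;
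\fill[blue!20](0,.5)--(.5,1)--(1,1)--cycle;
\fill[green!30](0,.5)--(0,1)--(.5,1)--cycle;
\foreach \x in {.5,.667,.75,.8,.833,.857,.875,.889}{\draw[thin](0,.5)--(\x,1);}
\draw[very thick](0,.5)--(1,1);
\draw(0,0)rectangle(1,1);
\node[below]at(.5,0){$\alpha$};\node[below]at(1,0){$1$};
\node[below left]at(0,0){$0$};\node[left]at(0,.5){$1/2$};
\node[left]at(0,.75){$\beta$};\node[left]at(0,1){$1$};
\node at(.7,.25){impossible};\node at(.22,.46){$n^{1+2\alpha-2\beta}$};
\node at(.15,.86){$2$};\node at(.53,.955){$3$};
\end{tikzpicture}
\caption{\small The optimal number of rounds of $\tO(n)$ measurements for $\mu^2=n^{-\alpha}$, $K=n^\beta$ and $rK=n$. The lines $\beta=\frac12+\frac{\alpha P}{2(P-1)}$, $P=2,3,\dots$, accumulate at the spectral threshold (bold).}
\label{fig}
\end{figure}

\subsection{Discussions}

\paragraph*{Where the bound comes from.} Suppose an algorithm knows little about the blocks. It must then spend about $n/(K\mu^2)$ measurements on a row before they say much about that row's label. Of the rows treated in this way, a fraction $K/n$ lie in any given block. About $1/\mu^2$ known members of a block are needed to recognize further members. The product $\frac{n}{K\mu^2}\cdot\frac nK\cdot\frac1{\mu^2}$ is our bound.

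\paragraph*{The method.} Bounding the total information gained does not make this rigorous. Reading one row of a block gives about $K\mu^2\gg1$ nats, although they are spread too thinly to be useful. We track instead the information about each label given all the others. A drift inequality for the Glauber dynamics of the posterior shows that, below the threshold, this quantity avoids a fixed window. It starts at zero and moves in tiny steps, so it never crosses the window.

\paragraph*{High rank vs.\ rank one.} The cost of the hard regime is the same for every $r$, but its boundary is not. It is $\gamma=1$ when the blocks cover all rows, and $\gamma=1/e$ for a single block, where row sums are informative.

\paragraph*{Scope.} We do not prove the conjecture of~\cite{CX} on running time. We prove its counterpart for memory, with the sharp threshold and the optimal exponent. Our hard streams update each entry polynomially many times, so the bounds do not cover streams that list each entry once. We also draw the labels independently, so blocks have size $(1+o(1))K$ where~\cite{CX} has exactly $K$.

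\subsection{Related Work}

\paragraph*{Conditional hardness.} Reductions from planted clique give hardness of submatrix detection~\cite{MW} and of several localization problems~\cite{CLR,BBH,BJ}. They concern running time, rest on a conjecture, and do not locate thresholds up to constants.

\paragraph*{Restricted estimators.} The threshold $\gamma=1$ is the Kesten--Stigum bound, proposed as a computational limit in~\cite{DKMZ}. The constant $1/e$ comes from message passing~\cite{DM,HWX}. Low-degree polynomials fail below these thresholds in closely related models~\cite{SW,SoW,CMSW}. For first-order methods with a bounded number of iterations, message passing is optimal~\cite{CMW}. Our lower bounds allow arbitrary processing and polynomially many iterations.

\paragraph*{Queries and sketches.} Simchowitz, El Alaoui and Recht~\cite{SER} and Kacham and Woodruff~\cite{KW} bound the growth, round by round, of the information about a spherical or Gaussian spike. They obtain round lower bounds of logarithmic or nearly logarithmic order. This is the closest precedent for our hierarchy. Their arguments use small-ball estimates for the spike that sparse indicator vectors do not satisfy.

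\paragraph*{Streaming and communication.} For planted cliques and bicliques of size $K$, memory lower bounds of order $n^2/(PK^4)$ are proved in~\cite{RWYZ,GHPS}, and broadcast lower bounds for $K\le n^{1/4-\kappa}$ in~\cite{CG}. These hold in more restrictive input models than ours. The memory bounds are a factor $K^2$ below the subsampling algorithm and become trivial at the spectral threshold.

\subsection{Paper Organization and Notation}

Section~\ref{sec:main} states the results and Section~\ref{sec:disc} lists open problems. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the converse and achievability theorems. We write $L=\log n$, $\rho=K/n$ and $\lambda=\mu^2$, so that $\gamma=\lambda\rho^2n$. The number $\kappa\in(0,1)$ is an arbitrary constant, $C$ denotes constants that may change from line to line, and $\tO$ hides powers of $L$. An event holds \emph{w.h.p.}\ if its probability is $1-o(1)$, and \emph{with overwhelming probability} (w.o.p.)\ if it is $1-n^{-\omega(1)}$.

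\section{Main Results}\label{sec:main}

\begin{definition}[Submatrix Localization]
Let $rK\le n$. The $2n$ \emph{nodes} are the rows and the columns, which form the two \emph{sides}. Each node $i$ independently receives a label $\sigma_i$, equal to each $a\in[r]$ with probability $\rho$, and to $0$ (\emph{isolated}) otherwise. Put $Y_{ij}=1$ if row $i$ and column $j$ have the same nonzero label, and $Y_{ij}=0$ otherwise. We observe $A=\mu Y+W$, where $W$ has i.i.d.\ standard Gaussian entries.
\end{definition}

\emph{Exact recovery} means finding $Y$. An algorithm \emph{finds a cluster} if it outputs at most $2K$ rows, at least $K/2$ of which share a nonzero label. Throughout the paper we assume
\begin{equation}\label{eq:standing}
1/K\le\mu^2\le L^{-10}.
\end{equation}
This covers the whole region $0<\alpha<\beta$ of Figure~\ref{fig}.

\begin{definition}[Protocols]\label{def:protocol}
A \emph{splitting rule} is a randomized map that writes $A$ as a sum of $T\le n^{40}$ matrices with polynomially bounded entries. Machine $k$ holds the $k$th summand. An \emph{$(S,P)$-protocol} has $P$ rounds. In each round the machines in turn write $S$ bits each on a public board. A message is any function of the machine's summand, the board and public random bits. The output is any function of the board and these bits. The protocol is \emph{parallel} if messages depend on the board only through the earlier rounds. A protocol is required to work for every splitting rule.
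\end{definition}

A turnstile algorithm with $S$ bits and $P$ passes is an $(S,P)$-protocol, in which each machine writes the current memory state. An algorithm making $P$ rounds of $m$ linear measurements, to inverse polynomial precision, is a parallel $(O(mL),P)$-protocol. All our algorithms are of the second kind, and they also run on a stream with $\tO(m)$ bits.

\subsection{The Hard Regime: Optimal Memory}

Let $M:=n^2/(K^2\mu^4)$. Our main theorem says that this much is needed below the threshold.

\begin{theorem}[Hard, Converse]\label{thm:hard}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $rK=n$, $r\ge2$, $\gamma\le1-\kappa$ and $SP\le M/L^{13}$;
\item[(b)] $rK=o(n)$, $K\le n^{1-\kappa}$, $\gamma\le(1-\kappa)/e$ and $SP\le Mn^{-\kappa}$;
\item[(c)] $r$ is arbitrary, $\gamma\le L^{-6}$ and $SP\le M/L^{13}$.
\end{itemize}
There is a splitting rule under which every $(S,P)$-protocol fails in the following sense. If $K=o(n)$, it finds a cluster with probability $o(1)$. In case (a), for any $r\ge2$, every estimate $\widehat Y$ that it outputs satisfies
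\[
\E\|\widehat Y-Y\|_F^2\ge(1-o(1))\,n^2\rho(1-\rho),
\]
which is the error of the constant estimate.
\end{theorem}

In particular, any method that reaches $A$ through matrix-vector products needs about $n/(K^2\mu^4)$ of them. For bounded $r$, the theorem says that nontrivial estimation below the Kesten--Stigum bound requires $SP$ to be $n^2$ up to logarithmic factors.

The bound is attained by storing a corner of $A$, searching it exhaustively, and then doubling the labeled set repeatedly.

\begin{theorem}[Hard]\label{thm:hardalg}
If $K\mu^2\ge CL$ for a large enough constant $C$, then for any $r$ exact recovery is achieved w.h.p.\ in $O(L)$ rounds of $\tO(M+n)$ measurements.
\end{theorem}

\paragraph*{Comparison to previous work.} The converse in~\cite{CX} concerns one convex program. Theorem~\ref{thm:hard} concerns every algorithm in the model. Exhaustive search on a subsample is used in~\cite{MS}. Comparing every node with every cluster afterwards would cost $nr$ measurements, which can exceed $M$, and we avoid this with a random code.

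\subsection{The Easy Regime: Nearly Linear Memory}

\begin{theorem}[Easy]\label{thm:easy}
Exact recovery is achieved w.h.p., in polynomial time, by $O(L)$ rounds of $\tO(n)$ measurements in each of the following cases:
\begin{itemize}
\item[(a)] $r$ is arbitrary, $K\le n/L^3$ and $\gamma\ge1+\kappa$;
\item[(b)] $r=1$, $K\le n^{1-\kappa}$ and $\gamma\ge(1+\kappa)/e$.
\end{itemize}
\end{theorem}

Since $M=K^2/\gamma^2$, the three theorems give a jump from $n$ to $K^2$. It is at $\gamma=1$ if $rK=n$, and at $\gamma=1/e$ if $r=1$. For example, let $K=n^{0.9}$ and $r=n^{0.1}$. Lowering $\gamma$ from $1.01$ to $0.99$ raises the optimal value of $SP$ from at most $\tO(n)$ to $n^{1.8+o(1)}$.

\paragraph*{Comparison to previous work.} The thresholds themselves are known from spectral theory~\cite{BN} and message passing~\cite{DM,HWX}. What we need is to reach them without storing $r$ singular vectors or $n^2$ messages. Part (a) runs the power method on $L^2$ random vectors, an idea used for spectral clustering in~\cite{Mac}.

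\subsection{The Simple Regime: A Hierarchy of Rounds}

\begin{theorem}[Rounds]\label{thm:roundsalg}
Let $rK=n$ and fix $P\ge2$. If $\mu^2\gamma^{P-1}\ge L^{2P}$, then $P$ successive matrix-vector products find a cluster w.h.p.
\end{theorem}

\begin{theorem}[Rounds, Converse]\label{thm:rounds}
Let $rK=n$ and $K=o(n)$, and fix $P\ge1$ and $b\ge0$. If
\[
\mu^2\max\{1,\gamma\}^{P-1}\le L^{-10-(b+3)P},
\]
then there is a splitting rule under which every parallel $(nL^b,P)$-protocol finds a cluster with probability $o(1)$.
\end{theorem}

The measurements in Theorem~\ref{thm:hardalg} can be spread over rounds of size $n$. Together the theorems therefore determine Figure~\ref{fig}.

\begin{corollary}
Let $rK=n$, $K\asymp n^\beta$ and $\mu^2\asymp n^{-\alpha}$ with $0<\alpha<\beta<1$. The least number of rounds in which a parallel protocol with $S=\tO(n)$ finds a cluster w.h.p.\ is
\[
\Big\lceil\frac{2\beta-1}{2\beta-1-\alpha}\Big\rceil\quad\text{if }2\beta-1>\alpha,
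\qquad\qquad n^{1+2\alpha-2\beta+o(1)}\quad\text{if }2\beta-1<\alpha,
\]
provided in the first case that the fraction is not an integer.
\end{corollary}

\paragraph*{Comparison to previous work.} For $P=2$ the condition reads $\mu^2\gtrsim\sqrt n/K$. This is the limit found in~\cite{CX} for one thresholding algorithm. Theorem~\ref{thm:rounds} shows that it is the limit of all two-round methods with $\tO(n)$ measurements.

\section{Discussion and Future Work}\label{sec:disc}

Each boundary in the diagram of~\cite{CX} marks a change in the resources that any algorithm in our model needs. Three questions remain. The first is whether Theorem~\ref{thm:hard} holds for a single dense graph whose edges are each listed once. Our hard instance is a long sequence of independent planted bipartite graphs with the same clusters, each carrying a faint signal. The second is to locate the jump when a constant fraction of the nodes is isolated. We place it only between $\gamma=L^{-6}$ and $\gamma=1$. The third is to find the optimal $S$ for each fixed $P$ in the easy regime, when $S=\tO(n)$ is not enough.

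\section{Proofs of the Converse Theorems}\label{sec:conv}

We view matrices as vectors in $\mathbb R^d$ with $d=n^2$, and write $\theta=\mu Y\in[0,1]^d$. All estimates are uniform, so polynomially many events that hold w.o.p.\ may be intersected. In both theorems $P\le n^2$.

\subsection{A Hard Splitting Rule}

Let $T=n^{40}$ and $N=PT$, and let $\F_t$ be generated by the first $t$ messages. The first lemma makes the log-likelihood of the board quadratic. The idea that short messages bound the trace of the Fisher information is from~\cite{BHO}.

\begin{lemma}\label{lem:split}
There is a splitting rule with the following property. For any $(S,P)$-protocol, after conditioning on auxiliary randomness independent of $\sigma$ and changing the law of the board given $\sigma$ by $O(n^{-15})$ in total variation, there are vectors $Z_t$ and matrices $0=\Pi_0\preceq\Pi_1\preceq\dots\preceq\Pi_N$ such that:
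\begin{itemize}
\item[(i)] $Z_t$ is $\F_t$-measurable, $\Pi_t$ is $\F_{t-1}$-measurable, and $\Pi_t-\Pi_{t-1}$ has entries of size at most $4/T$. For a parallel protocol, $\Pi_{pT}$ is $\F_{(p-1)T}$-measurable.
\item[(ii)] W.o.p., $\Pi_N\preceq(1+\frac1n)I$ and $\tr\Pi_N\le4SP$.
\item[(iii)] W.o.p., for all $t$ and all $\theta'\in[0,1]^d$, the log-likelihood ratio of $\theta'$ against $0$ on $\F_t$ equals $\ip{Z_t}{\theta'}-\frac12\theta'^\top\Pi_t\theta'+O(n^{-12})$.
\item[(iv)] Let $g_t=Z_t-\Pi_t\theta$. If $x$ depends only on $\sigma$ and $\|x\|_\infty\le n$, then
\[
\E\big[\exp\big(\ip{x}{g_t}-\tfrac12(1+\tfrac1n)x^\top\Pi_tx\big)\,\big|\,\sigma\big]\le1.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The rule.} Under $\PP_\theta$, let $X_1,\dots,X_T\in\{\pm1\}^d$ have independent entries with $\E X_k=\theta/\sqrt T$. Let $\Xi$ be independent and uniform on $[-1,1]^d$, and put $A'=(\Xi+\sum_kX_k)/\sqrt T$. By the local limit theorem for the binomial law, $A'$ is within $O(d/\sqrt T)=O(n^{-18})$ of $A$ in total variation. The matrix $A'$ determines $\Xi$ and $\sum_kX_k$. Given these, the law of $(X_k)$ does not depend on $\theta$. Sampling from this law, and giving machine $k$ the matrix $X_k/\sqrt T$ (plus $\Xi/\sqrt T$ if $k=1$), is therefore a splitting rule. We replace $A$ by $A'$ and fix $\Xi$ and the public bits.

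\emph{The modified law.} The first $t$ messages confine the input to a product set $\prod_k\Omega_{k,t}$, and each message changes only the factor of its writer. Put $b_{k,t}=\E_0[X_k\mid\F_t]$. If machine $k$ writes message $t$, define
\[
z_t=\frac{b_{k,t}-b_{k,t-1}}{\sqrt T},\qquad Z_t=\sum_{u\le t}z_u,\qquad\Pi_t=\sum_{u\le t}\E_0[z_uz_u^\top\mid\F_{u-1}].
\]
The $t$th increment of $\Pi$ depends only on $\Omega_{k,t-1}$ and on the function that produces message $t$. This gives (i). Also $|\ip{z_t}{\theta}|\le2n^{-18}$. Let $\widetilde\PP_\theta$ have density $\prod_t(1+\ip{z_t}{\theta})$ with respect to $\PP_0$. It is a probability measure, since $\E_0[z_t\mid\F_{t-1}]=0$.

Expanding $\prod_e(1+\theta_eX_{k,e}/\sqrt T)$ gives
\[
\PP_\theta(\Omega_{k,t})/\PP_0(\Omega_{k,t})=1+\ip{\theta}{b_{k,t}}/\sqrt T+O(n^{-36}).
\]
So the true conditional likelihood ratio of message $t$ is $1+\ip{z_t}{\theta}+O(n^{-36})$. Each of the $N\le n^{42}$ messages adds $O(n^{-72})$ to the Kullback--Leibler divergence between $\PP_\theta$ and $\widetilde\PP_\theta$. By Pinsker's inequality their distance is $O(n^{-15})$. We use $\widetilde\PP_\theta$ from now on.

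\emph{Proof of (ii) and (iii).} A $\PP_0$-martingale with increments $O(1/T)$ has total drift $O(Nn^{-18}/T)=O(n^{-16})$ under $\widetilde\PP_\theta$. By Azuma's inequality it stays within $O(n^{-16})$ of its starting point w.o.p. We apply this to every entry of
\[
\sum_{u\le t}z_uz_u^\top-\Pi_t,\qquad\frac1T\sum_kb_{k,t}b_{k,t}^\top-\Pi_t,\qquad\frac1T\sum_k\E_0[X_kX_k^\top\mid\F_t]-I.
\]
The first, with $\log(1+y)=y-y^2/2+O(|y|^3)$, gives (iii). The other two give $\Pi_N\preceq(1+\frac1n)I$, because $b_{k,t}b_{k,t}^\top\preceq\E_0[X_kX_k^\top\mid\F_t]$.

Pinsker's inequality in each coordinate and subadditivity of entropy give $\|b_{k,N}\|^2\le2\log(1/\PP_0(\Omega_{k,N}))$. Hence $\sum_k\|b_{k,N}\|^2\le2\log(1/\PP_0(\text{board}))$. There are at most $2^{SPT}$ boards, and the density of $\widetilde\PP_\theta$ is at most $e^{2Nn^{-18}}\le e^{T/2}$. So $\PP_0(\text{board})\ge2^{-SPT}e^{-T}$ w.o.p., and then $\tr\Pi_N\le2(SP\log2+1)+o(1)\le4SP$.

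\emph{Proof of (iv).} Under $\widetilde\PP_\theta$ the conditional mean of $z_t$ is $(\Pi_t-\Pi_{t-1})\theta$. So $\ip{x}{g_t}$ is a martingale. Its increments are $O(n^{-17})$, with conditional variance at most $(1+2n^{-18})x^\top(\Pi_t-\Pi_{t-1})x$. The exponential in (iv) is therefore a supermartingale.
\end{proof}

\subsection{The Conditional Law of One Label}

We use two parameters:
\[
(c_0,\bar\rho)=(0,\rho e^{L^{3/4}})\ \text{ in case (b) of Theorem~\ref{thm:hard}},\qquad(c_0,\bar\rho)=(\rho,2\rho)\ \text{ otherwise}.
\]
For $a\in[r]$ let $v_a\in\{0,1\}^{2n}$ indicate the nodes with label $a$. Put $v_0=0$ and $\xi_a=v_a-c_0\mathbf 1$. W.o.p.\ every nonzero label occurs at most $2K$ times on each side. For a node $i$ and $x\in\mathbb R^{2n}$, let $D_ix\in\mathbb R^d$ be the matrix whose row or column $i$ is the restriction of $x$ to the opposite side, and which is zero elsewhere. Suppressing the time $t$, define
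\[
B_i=D_i^\top\Pi D_i,\qquad s_i(a)=\lambda\,\xi_a^\top B_i\xi_a,\qquad h_i(a)=\mu\ip{g}{D_i\xi_a},\qquad m_i(a)=\PP(\sigma_i=a\mid\F_t,\sigma_{-i}).
\]
The matrix $B_i$ is supported on one side, and $0\preceq B_i\preceq(1+\frac1n)I$ w.o.p. The traces of the $B_i$ on either side sum to $\tr\Pi$.

Changing $\sigma_i$ to $a$ adds $\mu D_i(\xi_a-\xi_{\sigma_i})$ to $\theta$. Writing $\pi$ for the prior of a label, Lemma~\ref{lem:split}(iii) gives
\begin{equation}\label{eq:cavity}
m_i(a)\propto\pi_a\exp\Big(h_i(a)-\frac\lambda2(\xi_a-\xi_{\sigma_i})^\top B_i(\xi_a-\xi_{\sigma_i})+O(n^{-12})\Big).
\end{equation}

\begin{lemma}\label{lem:fields}
W.o.p.\ the following hold at all times.
\begin{itemize}
\item[(i)] $|h_i(a)|\le CL^{2/3}\sqrt{s_i(a)+\lambda}$ for all $i$ and all $0\le a\le r$.
\item[(ii)] For each $a\in[r]$, with sums over either side,
\[
\sum_{i:\,|h_i(a)|\le1/L}h_i(a)^2\le(1+o(1))\Big(\sum_is_i(a)+2\lambda KL^3\Big).
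\]
\item[(iii)] Let $K\le n^{1-\kappa}$, and let $I$ be a given set of at least $n/L$ nodes on one side, depending only on $\sigma$. For each $a\in[r]$,
\[
\sum_{i\in I:\,s_i(a)\le2}e^{2h_i(a)-2s_i(a)}\le(1+o(1))|I|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t$ and $a$, and drop $a$ from the notation.

(i) Apply Lemma~\ref{lem:split}(iv) and Markov's inequality with $x=\pm\eta\mu D_i\xi$. W.o.p., $|h_i|\le\eta s_i+L^{4/3}/\eta$ for all powers of two $\eta\in[1/n,n]$. Choose $\eta\asymp L^{2/3}/\sqrt{s_i+\lambda}$.

(ii) On the given side put $\Sigma_{ij}=\lambda\ip{D_i\xi}{\Pi D_j\xi}$, so that $\Sigma_{ii}=s_i$. The vectors $D_i\xi$ are orthogonal with squared norm at most $3K$. Hence $\|\Sigma\|\le4\lambda K$. Take $\eta^2=1/(\lambda KL)\le1$ and $x=\eta\mu\sum_i\zeta_iD_i\xi$, and average Lemma~\ref{lem:split}(iv) over uniform signs $\zeta$. W.o.p.,
\[
\log\E_\zeta\exp\big(\eta\ip{\zeta}{h}-\tfrac12(1+\tfrac1n)\eta^2\zeta^\top\Sigma\zeta\big)\le L^2.
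\]
Tilt $\zeta$ by $e^{\eta\ip{\zeta}{h}}$, which makes its coordinates independent with means $\tanh(\eta h_i)$. By Jensen's inequality the left side is at least
\[
\sum_i\log\cosh(\eta h_i)-\tfrac12(1+\tfrac1n)\eta^2\Big(\tr\Sigma+\|\Sigma\|\sum_i\tanh^2(\eta h_i)\Big).
\]
Now $\tanh^2y\le2\log\cosh y$ and $\eta^2\|\Sigma\|\le4/L$. So $\sum_i\log\cosh(\eta h_i)\le(1+o(1))(\eta^2\tr\Sigma/2+L^2)$. Finally $\log\cosh y=(1+o(1))y^2/2$ for $|y|\le1/L$.

(iii) Let $f_i=e^{2h_i-2s_i}\mathbf 1\{s_i\le2\}$, and let $\bar f$ be its average over $I$. We may assume $\bar f\ge1$. Put $w_i=f_i/(|I|\bar f)$, a probability vector on $I$. By (i), $\|w\|^2\le\max_iw_i\le n^{-1+o(1)}$. Let $k=\lceil L^3\rceil$, take $x=2\mu\sum_{j\le k}D_{i_j}\xi$, and average Lemma~\ref{lem:split}(iv) over $(i_1,\dots,i_k)\in I^k$. Keep only the tuples with every $s_{i_j}\le2$ and use Jensen's inequality. W.o.p.,
\[
e^{L^2}\ge\bar f^{\,k}\,\E_{w^{\otimes k}}\exp\Big(-2\sum_{j\ne l}\Sigma_{i_ji_l}-O(k^2/n)\Big)\ge\bar f^{\,k}\exp\big(-2k^2\|\Sigma\|\|w\|^2-o(1)\big).
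\]
The last exponent is $o(1)$, because $\|\Sigma\|\le4n^{1-\kappa}$. Hence $\bar f\le e^{O(1/L)}$.
\end{proof}

Put $\varepsilon=L^{-5}$. Call a node \emph{heavy} at time $t$ if $\lambda L^2\bar\rho\tr B_i>\varepsilon$, and \emph{light} otherwise. The heavy set $H_t$ increases with $t$ and is $\F_{t-1}$-measurable. By Lemma~\ref{lem:split}(ii), w.o.p.\ $|H_N|\le\bar h$, where
\[
\bar h:=8SP\lambda\bar\rho L^7,\qquad\Lambda:=4\bar\rho\bar h+L^2.
\]
Let $\cE_t$ be the event that each $a\in[r]$ occurs at most $\Lambda$ times in $H_t$. Define the \emph{bias} $\beta_a\in\mathbb R^{2n}$ by
\begin{equation}\label{eq:bias}
\beta_a(j)=m_j(a)-c_0\quad(j\text{ light}),\qquad\beta_a(j)=\xi_a(j)\quad(j\text{ heavy}).
\end{equation}
Let $\|\beta\|_*^2$ be the largest squared norm of any $\beta_a$, $a\in[r]$, on either side. For a level $R\ge L^5$, put $R_i=R+L^2\bar\rho\tr B_i$. The next lemma says that small quadratic forms give a small bias.

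\begin{lemma}\label{lem:bias}
W.o.p.\ the following holds at all times $t$. Suppose $\cE_t$ occurs and $\xi_a^\top B_i\xi_a\le R_i$ for all nodes $i$ and all $a\in[r]$. Then in each case below, $m_i(a)\le\bar\rho$ for all light $i$ and all $a\in[r]$, and moreover:
\begin{itemize}
\item[(a)] if $rK=n$ and $R\le\varepsilon/\lambda$, then $\|\beta\|_*^2\le(1+o(1))\gamma R+3\Lambda$, and $m_i(a)=(1+o(1))\rho$ for light $i$;
\item[(b)] in case (b) of Theorem~\ref{thm:hard} with $R=1/\lambda$, we have $\|\beta\|_*^2\le(e+o(1))\gamma R+3\Lambda$;
\item[(c)] in case (c) of Theorem~\ref{thm:hard} with $R=\varepsilon/\lambda$, we have $\|\beta\|_*^2\le o(R)+3\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
The heavy nodes contribute at most $\Lambda+\rho^2\bar h\le2\Lambda$ to $\|\beta\|_*^2$. For a light node, $s_i(a)\le\lambda R_i\le\lambda R+\varepsilon$. Summing over all nodes of one side,
\begin{equation}\label{eq:sumR}
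\rho^2\sum_i\lambda R_i=\gamma R+\lambda\rho^2\bar\rho L^2\tr\Pi\le\gamma R+\Lambda/L^5.
\end{equation}

(a) For light $i$ we have $\lambda R_i\le2\varepsilon$, so $|h_i(a)|\le CL^{2/3}\sqrt{\lambda R_i}\le1/L$. Since $\sum_{a\in[r]}\xi_a=0$, also $\sum_{a\in[r]}h_i(a)=0$. Expanding~\eqref{eq:cavity} gives
\[
m_i(a)=\rho\big(1+h_i(a)+O(L^{4/3}\lambda R_i)\big).
\]
The square of the error term is $o(\lambda R_i)$. By Lemma~\ref{lem:fields}(ii) and the triangle inequality, the light nodes of one side contribute at most $(1+o(1))\rho^2(\sum_i\lambda R_i+2\lambda KL^3)$. Now use~\eqref{eq:sumR} and $\rho^2\lambda KL^3=\gamma\rho L^3=o(\gamma R)$.

(b) Here $\xi_0=0$, $\pi_0=1-o(1)$, and $s_i(a)\le1+\varepsilon$ for light $i$. Bound $m_i(a)$ by $m_i(a)/m_i(0)$ and use~\eqref{eq:cavity}. For every light $i$ this gives $m_i(a)\le C\rho e^{h_i(a)}\le\bar\rho$. For a light isolated $i$ it gives $m_i(a)\le(1+o(1))\rho e^{h_i(a)-s_i(a)/2}$. So, with $f_i=e^{2h_i(a)-2s_i(a)}$,
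\[
m_i(a)^2\le(e+o(1))\rho^2f_i\quad\text{if }\sigma_i=0,\qquad m_i(a)^2\le C\rho^2f_i\quad\text{otherwise}.
\]
Apply Lemma~\ref{lem:fields}(iii) to the whole side, and to a set of size $o(n)$ containing its non-isolated nodes. The light nodes contribute at most $(e+o(1))\rho^2n=(e+o(1))\gamma R$.

(c) Here $s_i(0)\le2\lambda\rho^2n=2\gamma\le\lambda R$. So~\eqref{eq:cavity} and Lemma~\ref{lem:fields}(i) give $m_i(a)=\rho(1+O(L^{2/3}\sqrt{\lambda R_i}))$ for light $i$. By~\eqref{eq:sumR} these nodes contribute $O(L^{4/3})(\gamma R+\Lambda/L^5)\le o(R)+\Lambda$.
\end{proof}

\subsection{A Forbidden Window}

The next lemma goes in the opposite direction: a small bias pushes the quadratic forms down. It holds for any law of the labels. The use of Glauber dynamics is in the spirit of~\cite{Cha}, and combining a forbidden window with continuity is familiar from overlap gap arguments~\cite{Gam}.

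Let $\nu$ be a law of $\sigma$ with single-site conditional laws $m_j$. Let $H$ be a fixed set of nodes, regarded as heavy in~\eqref{eq:bias}. Let $B_1,\dots,B_{2n}$ be fixed matrices, each supported on one side, with $0\preceq B_i\preceq(1+\frac1n)I$. For $R\ge L^5$ and $R_i$ as above, define
\[
Q_{i,a}=\xi_a^\top B_i\xi_a+L\sum_{j\notin H}(B_i)_{jj}v_a(j),\qquad V=\sum_i\sum_{a\in[r]}\exp\Big(L^2\Big(\frac{Q_{i,a}}{R_i}-1\Big)\Big).
\]
Note that $V\le1$ implies $\xi_a^\top B_i\xi_a\le Q_{i,a}\le R_i$ for all $i,a$. Call $\sigma$ \emph{tame at level $R$} if $\|\beta\|_*^2\le(1-\kappa/2)R$ and $m_j(a)\le\bar\rho$ for all $j\notin H$ and $a\in[r]$.

\begin{lemma}\label{lem:window}
For any event $\cE$ determined by the labels in $H$,
\[
\nu\big(\cE,\ \tfrac12\le V\le1\big)\le n^{-\omega(1)}+4n\,\nu\big(\cE,\ V\le1,\ \sigma\text{ not tame}\big).
\]
\end{lemma}

\begin{proof}
Define $\cL\phi(\sigma)=\sum_{j\notin H}\sum_{a'}m_j(a')[\phi(\sigma^{j\to a'})-\phi(\sigma)]$, where $\sigma^{j\to a'}$ is $\sigma$ with label $j$ set to $a'$. Resampling one node outside $H$ preserves both $\nu$ and $\cE$. So $\E_\nu[\mathbf 1_\cE\,\cL\phi]=0$ for every $\phi$. We claim that
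\begin{equation}\label{eq:drift}
\cL V\le-V+n^{-\omega(1)}\qquad\text{if $V\le1$ and $\sigma$ is tame}.
\end{equation}
Given the claim, take $\phi=\min\{V,1\}$. Where $V>1$ we have $\cL\phi\le0$. Where $V\le1$ we have $\cL\phi\le\min\{\cL V,2n\}$. Hence
\[
\E_\nu[V;\,\cE,\,V\le1,\,\text{tame}]\le n^{-\omega(1)}+2n\,\E_\nu[1-V;\,\cE,\,V\le1,\,\text{not tame}],
\]
since each resampling raises $\phi$ by at most $1-V$. Adding $\E_\nu[V;\cE,V\le1,\text{not tame}]$ to both sides and using Markov's inequality gives the lemma.

To prove~\eqref{eq:drift}, fix $i$ and $a$, and drop them from all symbols except $R_i$. Write $Q=q+L\ell$ with $q=\xi^\top B\xi$. Resampling $j\notin H$ changes $v(j)$ by some $\Delta_j\in\{0,\pm1\}$, with
\[
\E\Delta_j=m_j-v(j)=\beta(j)-\xi(j),\qquad\E\Delta_j^2\le\bar\rho+v(j).
\]
It changes $Q$ by $\delta_j=2\Delta_j(B\xi)_j+(\Delta_j^2+L\Delta_j)B_{jj}$. Since $\beta=\xi$ on $H$,
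\[
\cL Q\le2\beta^\top B\xi-2q-(L-1)\ell+(L+1)\bar\rho\tr B.
\]
Using $2\beta^\top B\xi\le\beta^\top B\beta+q$, tameness, and $L^2\bar\rho\tr B\le R_i$, we get
\[
\cL Q\le-Q+\big(1-\kappa/2+O(1/L)\big)R_i.
\]
Next, $\|B\xi\|^2\le2q\le2R_i$ and $L\ell\le R_i$. Therefore
\[
|\delta_j|\le C(\sqrt{R_i}+L),\qquad\sum_{j\notin H}\E\delta_j^2\le C\big(q+L^2\ell+L^2\bar\rho\tr B\big)\le CLR_i.
\]
Put $\eta=L^2/R_i$ and $\psi=e^{\eta(Q-R_i)}$. Since $R_i\ge L^5$, we have $\eta|\delta_j|\le1$ and $\eta\sum_j\E\delta_j^2\le CL^3=o(R_i)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives
\[
\cL\psi\le L^2\psi\,\big(1-\kappa/3-Q/R_i\big).
\]
If $Q\ge(1-\kappa/6)R_i$, this is at most $-\psi$. Otherwise $\psi\le e^{-\kappa L^2/6}$, and it is at most $-\psi+2L^2e^{-\kappa L^2/6}$. Summing over the at most $2n^2$ pairs $(i,a)$ proves~\eqref{eq:drift}.
\end{proof}

The last lemma says that a protocol cannot select light nodes that concentrate in one cluster.

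\begin{lemma}\label{lem:count}
Let at most $\bar k$ distinct nodes $i_1,i_2,\dots$ be selected at stopping times $\tau_1\le\tau_2\le\cdots$, with $i_j$ determined by $\F_{\tau_j}$. Let $\mathcal H_j$ be generated by $\F_{\tau_j}$ and the labels of $i_1,\dots,i_{j-1}$, and let $\mathcal G_j\in\mathcal H_j$. Suppose that w.o.p.\ $\mathcal G_j$ implies $\max_{a\in[r]}m_{i_j}(a)\le\bar\rho$ at time $\tau_j$. Then w.o.p., for every $a\in[r]$,
\[
\#\{j:\ \mathcal G_j\text{ occurs and }\sigma_{i_j}=a\}\le4\bar\rho\bar k+L^2.
\]
\end{lemma}

\begin{proof}
Let $I_j$ be the indicator of the $j$th event counted. Then $p_j:=\E[I_j\mid\mathcal H_j]=\mathbf 1_{\mathcal G_j}\E[m_{i_j}(a)\mid\mathcal H_j]$. Markov's inequality, applied to the conditional probability of the exceptional event, gives $p_j\le2\bar\rho$ w.o.p. The process $\exp\sum_{l\le j}(I_l-(e-1)p_l)$ is a supermartingale, so its final value is at most $e^{L^2}$ w.o.p.
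\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Take $R=1/\lambda$ in case (b), and $R=\varepsilon/\lambda$ otherwise. By~\eqref{eq:standing}, $L^5\le R\le K$. Since $M=1/(\lambda\rho)^2$, the assumed bound on $SP$ gives
\[
\Lambda=32SP\lambda\bar\rho^2L^7+L^2=o(R).
\]
Let $V_t$ be the function $V$ built from $H_t$ and the matrices $B_i$ at time $t$. By Lemma~\ref{lem:bias} and the assumption on $\gamma$, w.o.p.\ the events $\cE_t$ and $V_t\le1$ together imply that $\sigma$ is tame. Apply Lemma~\ref{lem:window} to the posterior given $\F_t$, take expectations, and sum over $t\le N$. W.o.p.,
\begin{equation}\label{eq:gap}
V_t\notin[\tfrac12,1]\quad\text{at every time $t$ at which $\cE_t$ occurs}.
\end{equation}

We have $V_0=2nre^{-L^2}<\frac12$. In one step $R_i$ does not decrease, $H_t$ does not shrink, and $Q_{i,a}$ grows by at most $O(n^2/T)$. So $V_{t+1}\le2V_t$. The events $\cE_t$ decrease with $t$. By induction,~\eqref{eq:gap} gives $V_t<\frac12$ whenever $\cE_t$ occurs. By Lemma~\ref{lem:bias}, w.o.p.\ $\cE_t$ therefore implies $m_i(a)\le\bar\rho$ for all nodes that are light at time $t$.

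We now show that $\cE_N$ occurs w.o.p. List the first $\bar h$ heavy nodes in order of entry. A node that enters at time $t+1$ is determined by $\F_t$ and is light at time $t$. Select it at time $t$, with $\mathcal G_j=\cE_t$. This event involves only the labels of earlier nodes in the list. If $\cE_{t+1}$ were the first event to fail, then $\mathcal G_j$ would occur for every node of $H_{t+1}$, and some label would be counted more than $\Lambda$ times. Lemma~\ref{lem:count} rules this out w.o.p.

So w.o.p.\ the conclusions of Lemma~\ref{lem:bias} hold at time $N$. Apply Lemma~\ref{lem:count} to the light rows of the output, with $\bar k=2K$ and sure events $\mathcal G_j$. Each label occurs in the output at most
\begin{equation}\label{eq:output}
8\bar\rho K+L^2+\Lambda
\end{equation}
times, which is $o(K)$ if $K=o(n)$.

In case (a), let $(i,j)$ be an entry with a light endpoint, say $i$. W.o.p., $\PP(Y_{ij}=1\mid\F_N)=\E[m_i(\sigma_j)\mid\F_N]=(1+o(1))\rho$. Also $\bar h\le16n/L^6$. So the posterior variances of the entries of $Y$ sum to at least $(1-o(1))n^2\rho(1-\rho)$. We may assume $\widehat Y\in[0,1]^d$, and then the error $O(n^{-15})$ of Lemma~\ref{lem:split} affects neither conclusion.\qed

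\subsection{Proof of Theorem~\ref{thm:rounds}}

Take $\kappa=\frac12$ in the definition of tameness, and put $\bar\gamma=\max\{1,\gamma\}$. Here $\Lambda=O(L^{b+7}\bar\gamma)$. Define $R^{(1)}=L^5$ and $R^{(p+1)}=L^{b+3}\bar\gamma R^{(p)}$. The assumption gives $R^{(P)}\le\varepsilon/\lambda$. We prove by induction on $0\le p\le P$ that w.o.p., at the end of round $p$, the event $\cE_{pT}$ occurs and $\sigma$ is tame at level $R^{(p+1)}$. For $p=0$ the bias is zero.

Assume the statement for all rounds before $p$. Since the protocol is parallel, the matrices $B_i$ at the \emph{end} of round $p$ are determined at its \emph{start}. Apply Lemma~\ref{lem:window} to these matrices, with the posterior and the heavy set from the start of the round. For each $R\ge R^{(p)}$, the labels are tame at level $R$ w.o.p., so $V\notin[\frac12,1]$ w.o.p.

Lower $R$ from $n^2$ to $R^{(p)}$ in $O(nL)$ steps of ratio at most $1+1/n$. At $R=n^2$ we have $V<\frac12$. While $V<\frac12$, one step at most doubles $V$. So w.o.p.\ $V<\frac12$ at $R=R^{(p)}$. This gives the bound on $\xi_a^\top B_i\xi_a$ that Lemma~\ref{lem:bias} requires at the end of round $p$.

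Every node of $H_{pT}$ is determined at the start of the round in which it becomes heavy. At that time it is light, so $m_i(a)\le\bar\rho$ w.o.p.\ by induction. Lemma~\ref{lem:count} gives $\cE_{pT}$. Lemma~\ref{lem:bias}(a) now gives $m_i(a)\le\bar\rho$ for light nodes and $\|\beta\|_*^2\le2\gamma R^{(p)}+3\Lambda\le R^{(p+1)}/2$. This completes the induction.

The output is bounded by~\eqref{eq:output} as before. This is $o(K)$, because $\bar\gamma/K\le\lambda\le L^{-b-13}$.\qed

\section{Proofs of the Achievability Theorems}\label{sec:ach}

Every comparison below has a margin, and intermediate vectors are rescaled to polynomial size. Rounding the measurements to a high enough inverse polynomial precision therefore changes nothing, and we ignore it.

\subsection{Proof of Theorem~\ref{thm:hardalg}}

Let $k=\lceil C_1L/\lambda\rceil$ for a large constant $C_1$, and $n_0=\lceil1.5k/\rho\rceil$. The assumption gives $2n_0\le n$.

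\paragraph*{Seeding.} Store the top left $n_0\times n_0$ corner of $A$, which has $O(ML^2)$ entries. W.h.p.\ each cluster has between $k$ and $1.9k$ rows there, and likewise for columns. By a union bound over at most $n^{2k}$ choices, the sum of $W$ over every $k\times k$ submatrix has size at most $3k^{3/2}\sqrt L\le\mu k^2/100$.

Search for $r$ submatrices of the corner of size $k\times k$, with disjoint row sets and disjoint column sets $J_1,\dots,J_r$, on each of which $A$ sums to at least $0.99\mu k^2$. The true clusters provide such a family. In any such family, $Y$ sums to at least $0.98k^2$ on each member. So each $J_a$ has at least $0.98k$ columns from one cluster. These clusters are distinct, since $1.96k>1.9k$. For each of the next $n_0$ rows, compare the sums $\sum_{j\in J_a}A_{ij}$ with $\mu k/2$. The noise here is independent of the sets $J_a$, so w.h.p.\ all these rows are labeled correctly. This takes $n_0r\le n_0^2$ measurements.

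\paragraph*{Doubling.} Suppose that the true labels of a fixed set $I$ of $m\ge n_0$ rows are known. W.h.p.\ label $a$ occurs $k_a\asymp\rho m$ times in $I$. Let $D=\lceil C(L+L^2/(\lambda\rho^2m))\rceil$. Draw codewords $w_1,\dots,w_r\in\{\pm1\}^D$ at random and put $w_0=0$. W.h.p.\ $|\ip{w_a}{w_{a'}}|\le4\sqrt{DL}\le D/10$ for $a\ne a'$. For a column $j$, measure
\[
y_j=\sum_{i\in I:\,\sigma_i\ne0}A_{ij}\,w_{\sigma_i}/k_{\sigma_i}\in\mathbb R^D.
\]
The score $\ip{y_j}{w_a}/D$ is Gaussian with mean $\mu\ip{w_{\sigma_j}}{w_a}/D$. Since $r\le1/\rho$, its variance is
\[
\sum_{a'\in[r]}\frac{\ip{w_{a'}}{w_a}^2}{D^2k_{a'}}=O\Big(\frac{1+rL/D}{\rho m}\Big)\le\frac{\lambda}{100L}.
\]
Comparing the scores with $\mu/2$ labels $j$ correctly with probability $1-O(n^{-5})$. Labeling $\min\{2m,n\}$ columns costs at most $2mD=O(nL+L^2/(\lambda\rho^2))=\tO(n+M)$ measurements, and the codebook is no larger. Exchange the sides and repeat $O(L)$ times. Each step was analyzed with the true labels of a fixed set, so a union bound over the steps completes the proof.\qed

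\subsection{Proof of Theorem~\ref{thm:easy}}

\begin{lemma}\label{lem:spec}
Let $L^9\le K=O(n/L^3)$ and $\delta=\sqrt{L/K}$. Fix labels for which cluster $a$ has $K_a=(1+o(1))K$ rows and $K_a'$ columns. Suppose $\mu\sqrt{K_aK_a'/n}=s(1+O(\delta))$ for all $a$, where $s^2\ge1+\kappa$. Then $O(L)$ rounds of $O(nL^2)$ measurements recover the row clusters w.h.p.
\end{lemma}

\begin{proof}
Write $A/\sqrt n=U\Theta U'^\top+W/\sqrt n$, where $U$ and $U'$ hold the normalized indicators of the clusters. Let $\mathcal A$ and $\mathcal W$ be the symmetric dilations of $A/\sqrt n$ and $W/\sqrt n$. Then $\mathcal A=\mathcal W+s\,\cU(J+O(\delta))\cU^\top$, where $\cU=\operatorname{diag}(U,U')$ and $J$ swaps the two halves of $\mathbb R^{2r}$. Matrix errors are in operator norm.

\emph{The outliers.} We follow the resolvent method of~\cite{BN}. Let $G(z)=(z-\mathcal W)^{-1}$ and $g_l(z)=\tr G(z)^l/(2n)$. We have $\|\mathcal W\|\to2$, and $g_1(z)\to(z-\sqrt{z^2-4})/2$ for $z>2$. So w.h.p.\ the equation $sg_1(z_0)=1$ has a root $z_0\ge2+2c$, for a constant $c>0$, and $z_0\asymp s$.

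Given its singular values, $W$ has Haar singular vectors. Concentration on the sphere and a net in $\mathbb R^{2r}$ show, for any $z\ge2+c$ determined by these values, that w.h.p.
\[
\cU^\top G(z)^l\,\cU=g_l(z)\big(I+O(\delta)\big),\qquad l=1,2.
\]
Here we used $(r+L)/n=O(\delta^2)$. The number of eigenvalues of $\mathcal A$ above $z$ equals the number of eigenvalues of $G^{1/2}(\mathcal A-\mathcal W)G^{1/2}$ above $1$. The nonzero eigenvalues of this matrix are $sg_1(z)(\pm1+O(\delta))$, with $r$ of each sign. Since $zg_1(z)$ is decreasing, the count is $0$ at $z_0(1+C\delta)$ and $r$ at $z_0(1-C\delta)$. So the top $r$ singular values of $A/\sqrt n$ are $z_0(1+O(\delta))$. The others are at most $2+o(1)$, by interlacing.

\emph{The singular vectors.} Let $X$ and $X'$ hold the top $r$ left and right singular vectors. For a unit $y\in\mathbb R^r$ put $x=(Xy,X'y)/\sqrt2$ and $w=\cU^\top x$. From $\mathcal Ax=z_0x+O(\delta z_0)$ we get $x=sG(z_0)\cU Jw+O(\delta)$. Taking norms gives $\|w\|^2=\chi+O(\delta)$, where $\chi=1/(s^2g_2(z_0))\asymp1$. Multiplying by $\cU^\top$ gives $w=Jw+O(\delta)$. Hence $\|U^\top Xy\|^2=\chi+O(\delta)$ for every unit $y$. As $U^\top X$ is square, $U^\top XX^\top U=\chi I+O(\delta)$.

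\emph{The entries.} Let $F=(AA^\top/(nz_0^2))^{2t}$ with $t=\lceil CL\rceil$. Since $t\delta=o(1)$, we have $F=XX^\top+o(1)$, $\tr F\le2r$ and $\|F\|_F^2\le4r$. Write $e_i=u_i+u_i^\perp$ with $u_i=UU^\top e_i$. Then $u_i^\top Fu_j=(\chi\mathbf 1\{\sigma_i=\sigma_j\ne0\}+o(1))/K$. The law of $F$ is invariant under conjugation by rotations that fix the columns of $U$. Concentration of linear and quadratic forms on the sphere therefore gives, w.h.p.\ for all $i,j$,
\[
u_i^\top Fu_j^\perp=O\Big(\sqrt{\frac{L}{Kn}}\Big),\qquad(u_i^\perp)^\top Fu_j^\perp=\ip{u_i^\perp}{u_j^\perp}\,O\Big(\frac rn\Big)+O\Big(\frac{L\sqrt r}{n}\Big).
\]
Now $r=O(n/K)$, $K=O(n/L^3)$, and $\ip{u_i^\perp}{u_j^\perp}=O(1/K)$ for $i\ne j$. Thus $KF_{ii}=O(1)$, and $KF_{ij}=\chi\mathbf 1\{\sigma_i=\sigma_j\ne0\}+o(1)$ for $i\ne j$.

\emph{The algorithm.} Compute $(AA^\top)^t\Gamma$ for a Gaussian matrix $\Gamma$ with $\lceil L^2\rceil$ columns. Up to a common factor, the inner product of its rows $i$ and $j$ is $F_{ij}+O(\sqrt{F_{ii}F_{jj}/L})$, w.h.p.\ for all $i,j$. Join two rows if their inner product exceeds half the largest one between distinct rows. This gives the clusters.
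\end{proof}

\paragraph*{Part (a).} The hypotheses of Lemma~\ref{lem:spec} hold w.h.p.\ with $s^2=\gamma$. Since $\lambda K=\gamma/\rho\ge L^3$, one doubling step with $m=n$ and $D=O(L^2)$ then labels the columns.

\paragraph*{Part (b).} We use the recursion of~\cite{DM,HWX}, analyzed by Gaussian conditioning as in~\cite{Bol,BM}. By part (a) we may assume $\gamma\le2$. Fix constants $\eta>0$ and $\gamma_0$ with $1/e<\gamma_0<(1-\eta)(1+\kappa)/e$. Set aside $\eta n$ rows and $\eta n$ columns, and write the remaining matrix as $\mu uv^\top+W$. The recursion $x_0=0$, $x_{t+1}=\gamma_0e^{x_t}$ diverges. We run a bounded number of steps, and $\approx$ means equality up to $n^{-\Omega(1)}$ in every entry, w.h.p.

We multiply this matrix alternately on the right and on the left by unit vectors. They are orthonormal on each side and have entries $O(n^{-1/2})$. For a new right vector $q$, let $\mathcal P$ project onto the earlier left vectors, and record $z=(I-\mathcal P)(\mu uv^\top+W)q$. By Gaussian conditioning, $(I-\mathcal P)Wq=(I-\mathcal P)g$ for a standard Gaussian vector $g$ independent of the labels and the past. The entries of $\mathcal Pu$ and $\mathcal Pg$ are $O(\rho)$ and $O(\sqrt{L/n})$, and $\mu\ip vq=O(1)$. So $z\approx\mu\ip vq\,u+g$. The same holds for left vectors.

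Suppose that at step $t$ we hold $y\approx av+g$ on the columns, with $g$ standard Gaussian and $a\ge\sqrt{x_t}$ deterministic and bounded. Put
\[
f=\phi(y)+\eta'\zeta,\qquad\phi(y)=\min\{e^{\sqrt{x_t}\,y},1/\eta'\},
\]
where $\zeta$ is a fresh vector of random signs and $\eta'$ is a small constant. For $t=0$ we have $\phi=1$, and no $y$ is needed. The next right vector is the normalized component of $f$ orthogonal to the earlier ones. The term $\eta'\zeta$ gives this component norm $\Omega(\sqrt n)$, so the new vector has entries $O(n^{-1/2})$. Expand $\hat f=f/\|f\|=\sum_lc_lq_l$ in the right vectors, and put $y'=\sum_lc_lz_l$.

By induction, entry $j$ of each $\sqrt n\,q_l$ is $\approx$ a bounded deterministic function of $v_j$ and the $j$th entries of the Gaussian and sign vectors. By Hoeffding's inequality, the $c_l$ and $\mu\ip{v}{\hat f}$ are $\approx$ deterministic. Hence $y'\approx a'u+g'$, with $g'$ standard Gaussian and, for $Z\sim N(0,1)$,
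\[
a'=\sqrt{(1-\eta)\gamma}\;\frac{\E\phi(a+Z)}{\sqrt{\E\phi(Z)^2+\eta'^2}}\approx\mu\ip{v}{\hat f}.
\]
The fraction is nondecreasing in $a$, and at $a=\sqrt{x_t}$ it tends to $e^{x_t/2}$ as $\eta'\to0$. So $a'\ge\sqrt{x_{t+1}}$ for small $\eta'$. We continue with the sides exchanged.

For any constant $b$, we thus obtain unit vectors with $\mu\ip v{\hat f}\ge b$ and $\mu\ip u{\hat f'}\ge b$. Keep a set-aside row if its inner product with $\hat f$ exceeds $b/2$, and treat the set-aside columns likewise. Independently, isolated nodes are kept with probability $\tau=\PP(Z>b/2)$ and the others with probability at least $\frac12$. Take the first $n'=\lfloor\tau\eta n/2\rfloor$ kept nodes on each side. W.h.p.\ each side contains at least $\eta K/5$ members. The noise in this submatrix has not been examined, and its parameter satisfies $s^2\ge2\eta\gamma/(25\tau)\ge2$ for large $b$. Lemma~\ref{lem:spec} recovers its member rows.

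Finally, $\lambda K=\gamma/\rho\gg L$. So thresholding the sums over these rows labels all set-aside columns. Their members in turn label all rows, and the member rows label all columns.\qed

\subsection{Proof of Theorem~\ref{thm:roundsalg}}

Choose disjoint node sets $I_0,\dots,I_P$ on alternating sides. The set $I_0$ is a single node, with label $a_*$. The sets $I_1,\dots,I_{P-1}$ have size $\lfloor n/(4P)\rfloor$, and $I_P$ consists of all remaining rows. Let $x_0$ indicate $I_0$. Obtain $x_{p+1}$, supported on $I_{p+1}$, by applying the block of $A$ between $I_{p+1}$ and $I_p$ to $x_p/\|x_p\|$. Output the rows at which $x_P$ exceeds half of its maximum.

Put $y_p(a)=\ip{x_p}{v_a}/\|x_p\|$, where $v_a$ indicates label $a$. The blocks are disjoint. So, given the past, the entries of $x_{p+1}$ are independent with law $N(\mu y_p(\sigma_i),1)$. For $p+1<P$, w.h.p.,
\[
\|x_{p+1}\|\,y_{p+1}(a)=(1+o(1))\frac{\mu K}{4P}\,y_p(a)+O(\sqrt{KL}),\qquad\|x_{p+1}\|^2\asymp n+\lambda K\|y_p\|^2.
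\]
The assumption gives $\gamma\ge L^2$ and $\lambda K=\gamma r\ge L^2$. We claim that for $p<P$,
\[
y_p(a_*)=\Omega\big(\min\{\gamma^{p/2},\sqrt K\}\big),\qquad|y_p(a)|=O\big(y_p(a_*)\sqrt{L/(\lambda K)}\big)\quad(a\ne a_*).
\]
This is clear for $p=0$. If it holds for $p$, then $\|y_p\|^2=y_p(a_*)^2(1+O(L/\gamma))$. The recursion then gives $y_{p+1}(a_*)\asymp\min\{\sqrt\gamma\,y_p(a_*),\sqrt K\}$, and it preserves the second bound because $y_p(a_*)=\Omega(1)$.

Hence $\mu y_{P-1}(a_*)=\Omega(L)$. In $x_P$ the means for the other labels are smaller by a factor $o(1)$, and the noise is $O(\sqrt L)$. The output is therefore exactly the set of rows in $I_P$ with label $a_*$. W.h.p.\ there are between $K/2$ and $2K$ of them.\qed

\end{document}
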